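\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Fr}{\mathrm{F}}
\DeclareMathOperator{\Tr}{Tr}

\title{Recovering finite-range synaptic correlations from one trajectory of a stochastic neural network}
\author{Claude}
\date{Autonomous unpublished manuscript}

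\begin{document}
\maketitle

\begin{abstract}
Faugeras and MacLaurin computed the limit law of a noisy discrete-time network of $N$ neurons whose synaptic weights form a stationary Gaussian field with covariance function $\Lambda$. We solve the inverse problem when $\Lambda$ has a known finite range and a spectral density between two known positive bounds, all neurons are recorded, and the other parameters are known. The limit law does not determine $\Lambda$: at every time horizon it ignores the part of $\Lambda$ that is odd in the presynaptic lag. At a fixed horizon, no test consistently separates two covariance functions with the same limit law. Nevertheless, from one trajectory of length $T$ we construct an estimator of the whole of $\Lambda$ whose error, averaged over the weights and the noise, is of order $1/\min(T,N)$. We prove that this rate is minimax optimal for all $T$ and $N$. No weak coupling or stability assumption is made. In a large network any diverging duration therefore suffices, whereas estimating the weights themselves requires $T$ of order at least $N$.

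\medskip
\noindent\textbf{R\'esum\'e.} Nous estimons la fonction de covariance $\Lambda$ des poids gaussiens d'un r\'eseau de $N$ neurones, tous observ\'es pendant $T$ pas de temps. Elle est suppos\'ee de port\'ee finie et de densit\'e spectrale comprise entre deux bornes strictement positives; cette port\'ee, ces bornes et les autres param\`etres sont connus. La loi limite ne d\'etermine pas $\Lambda$. Une seule trajectoire permet pourtant de l'estimer \`a la vitesse $1/\min(T,N)$, optimale au sens minimax.
\end{abstract}

\section*{Version fran\c{c}aise abr\'eg\'ee}
La section \ref{sec:frame} pr\'ecise le mod\`ele et les hypoth\`eses. La proposition \ref{prop:blind} exhibe des corr\'elations synaptiques sans effet sur la loi limite, et le th\'eor\`eme \ref{theo:dich} \'etablit qu'\`a horizon fix\'e aucun test consistant ne les d\'etecte. Elles agissent cependant sur les fluctuations de taille finie. Le th\'eor\`eme \ref{theo:upper} en tire un estimateur de $\Lambda$ dont l'erreur moyenne est d'ordre $1/\min(T,N)$, et le corollaire \ref{cor:quenched} en donne une version presque s\^ure. Le th\'eor\`eme \ref{theo:lower} montre qu'aucun estimateur ne fait uniform\'ement mieux.

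\section{Introduction}
In \cite{FM1,FM2} Faugeras and MacLaurin studied a ring of $N$ noisy neurons with Gaussian synaptic weights such that $\mathrm{cov}(J_{ij},J_{i+k,j+l})=\Lambda(k,l)/N$. Extending work on independent weights \cite{SCS,BAG,MS}, they showed that over a fixed number $T$ of time steps the empirical measure converges to a law $\mu_e$, which they computed inductively from $\Lambda$. Details are in \cite{FM3}, continuous time is treated in \cite{FMT}, and recent progress on independent weights can be found in \cite{AH,Tou}. Their motivation was that real synapses are correlated. Since activity is easier to record than synapses, this raises the converse question. Does the activity reveal $\Lambda$, and for how long must it be recorded?

We answer this when $\Lambda$ has finite range, the case singled out in \cite{FM2} as biologically realistic, and a spectral density bounded above and away from zero. The range, the bounds and the other parameters are known, and all the membrane potentials are observed. The limit law turns out to miss a large part of $\Lambda$, however large $T$ is (section \ref{sec:limit}). The finite network retains all of it. Our main result, theorems \ref{theo:upper} and \ref{theo:lower}, is that
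\[
\frac{c}{\min(T,N)}\ \le\ \inf_{\hat\Lambda}\ \sup_{\Lambda}\ \big(\E_\Lambda|\hat\Lambda-\Lambda|^2\big)^{1/2}\ \le\ \frac{C}{\min(T,N)},
\]
with constants independent of $T$ and $N$, at any coupling strength. The missing information lies in the fluctuations. The overlap between the firing pattern at one time and a shift of the pattern at another time fluctuates by at least $N^{-1/2}$. Through $\Lambda$, this changes the covariance of the synaptic inputs by an amount comparable to its sampling error. There are about $T^2$ pairs of times, whence the rate $1/T$.

The closest results we know of concern independent weights. Van Meegen, K\"uhn and Helias \cite{vMKH} infer their variance from the rate function, and Dahmen et al.\ \cite{DGDH} infer it from a finite-size effect, both by field-theoretic methods. Delattre and Fournier \cite{DF} rigorously estimate the connection probability of a Hawkes network. In linear regression with $T\le N$ independent samples in dimension $N$, the signal strength can be estimated at rate $\sqrt N/T$ \cite{Dic,VG}, and pooling $N$ such regressions suggests the rate $1/T$. The difficulty here is that the regressors are produced by the unknown weights, over times for which no mean-field approximation is available.

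Our proof uses neither such an approximation nor mixing. It borrows Gaussian conditioning from \cite{Bol}, sums of squares from \cite{Dri}, the decay of inverses of band matrices from \cite{DMS}, and the use of fresh noise in place of mixing from \cite{SMTJR}. We fit each time step separately, an idea related to \cite{ZJM}. This avoids the logarithmic loss usual in adaptive regression \cite{LW}, which here would depend on $N$.

\section{Mathematical framework}\label{sec:frame}
Fix integers $n\ge d\ge1$, and put $V_n=\{-n,\dots,n\}$ and $N=2n+1$. Neuron indices are taken modulo $N$, and $(\mS^kx)^j=x^{j+k}$. We write $|\cdot|$ for the Euclidean norm of a vector or array, and $\|\cdot\|$ for the operator norm. The network of \cite{FM2} is
\begin{equation}\label{eq:U}
U^j_t=\gamma U^j_{t-1}+\sum_{i\in V_n}J_{ji}f(U^i_{t-1})+\bar\theta+\theta\vartheta^j+B^j_t,\qquad j\in V_n,\quad t=1,\dots,T .
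\end{equation}
Here $\gamma\in[0,1)$, $\theta\ge0$, and $f$ is an increasing Lipschitz bijection from $\R$ onto $(0,1)$. The $\vartheta^j$ are standard Gaussian, the $B^j_t$ are centered Gaussian with variance $\sigma^2>0$, and the $U^j_0$ have law $\mu_I$. These variables are independent of each other and of the Gaussian matrix $J$, which satisfies
\[
\E J_{ij}=\bar J/N,\qquad \mathrm{cov}(J_{ij},J_{i+k,j+l})=\Lambda(k,l)/N,\qquad k,l\in V_n .
\]
Only $U_0,\dots,U_T$ are observed. Their law, averaged over the weights, is denoted by $Q^{n,T}_\Lambda$, and $\mF_t$ is the $\sigma$-algebra generated by $U_0,\dots,U_t$. Relative entropy is denoted by $I(\cdot,\cdot)$.

\begin{definition}
Let $\mE$ be the space of real functions $h$ on $\Z^2$ that vanish outside $V_d\times V_d$ and satisfy $h(-k,-l)=h(k,l)$. Put $\tilde h(\omega,\varphi)=\sum h(k,l)e^{-i(k\omega+l\varphi)}$. Given $0<\lambda_-<\lambda_+$, let
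\[
\mL=\{\Lambda\in\mE:\lambda_-\le\tilde\Lambda\le\lambda_+\},\qquad
\mL'=\{\Lambda\in\mE:\lambda_-/2\le\tilde\Lambda\le2\lambda_+\}.
\]
\end{definition}
The unknown $\Lambda$ belongs to $\mL$. The set $\mL'$ is compact and convex, and its boundary in $\mE$ is at a positive distance from $\mL$. The quantities $d,\lambda_\pm,f,\gamma,\sigma,\theta,\bar\theta,\bar J,\mu_I$ are fixed and known. Unless we say otherwise, the positive constants $c,C$, which may change from line to line, depend only on them. So does the meaning of ``small enough''.

\begin{definition}
A \emph{filter} of size $r\times s$ is a block circulant matrix $F=\sum_{k\in V_n}\mS^k\otimes F_k$ with $r\times s$ blocks $F_k$. It acts on $y=(y^j)_{j\in V_n}$, $y^j\in\R^s$, by $(Fy)^j=\sum_kF_ky^{j+k}$. It has \emph{range} $\ell$ if $F_k=0$ for $|k|>\ell$. We set
\[
\|F\|_\Fr^2=\Tr FF^\top=N\sum_k|F_k|^2,\qquad \|F\|_*=\sum_k(1+|k|)^3\|F_k\| .
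\]
In sums and products of filters, an ordinary matrix $M$ stands for the filter $\Id\otimes M$.
\end{definition}
The norm $\|\cdot\|_*$ is submultiplicative, and $\max_k\|F_k\|\le\|F\|\le\|F\|_*$. If $r=1$, then $\|F\|_\Fr\le\sqrt N\|F\|_*$.

For $h\in\mE$ define
\[
D^h_k=\sum_lh(k,l)\mS^l,\qquad \Gamma_h=\sum_k\mS^k\otimes D_k^h .
\]
The filter $\Gamma_h$ is symmetric and has range $d$. Its eigenvalues are values of $\tilde h$, and $\|\Gamma_h\|_*\le C|h|$. The matrix $W=J-\E J$, viewed as the list of its rows, has covariance $\Gamma_\Lambda/N$.

Let $1_t$ be the vector of ones in $\R^t$. Put $x_t=f(U_{t-1})\in(0,1)^N$, let $\langle x_t\rangle$ be the average of its coordinates, and define the observable vector
\begin{equation}\label{eq:y}
y_t=U_t-\gamma U_{t-1}-(\bar\theta+\bar J\langle x_t\rangle)1_N=Wx_t+\theta\vartheta+B_t .
\end{equation}
For a given time $t$, let $X=N^{-1/2}(x_1,\dots,x_t)$ and $Y=(y_1,\dots,y_t)$, two $N\times t$ matrices, and let $y$ be the list of the rows of $Y$. Finally let
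\[
\Xi=\sigma^2\Id_t+\theta^21_t1_t^\top,\qquad
\Sigma_\Lambda=\Xi+X^\top\Gamma_\Lambda X,\qquad
\chi_\Lambda=\theta^21_t^\top+N^{-1/2}x_{t+1}^\top\Gamma_\Lambda X .
\]
The filters $\Sigma_\Lambda$ and $\chi_\Lambda$ have sizes $t\times t$ and $1\times t$, and are $\mF_t$-measurable. Part (i) of the next lemma is the density formula of \cite{FM1}.

\begin{lemma}\label{lem:lik}
Let the weights have covariance function $\Lambda\in\mL'$.
\begin{enumerate}
\item[(i)] Given $U_0$, the density of $y$ is $\det(2\pi\Sigma_\Lambda)^{-1/2}\exp(-\frac12y^\top\Sigma_\Lambda^{-1}y)$, where $X$ is regarded as a function of $U_0$ and $y$.
\item[(ii)] Given $\mF_t$, the vector $y_{t+1}$ is Gaussian with mean $m_t(\Lambda)=\chi_\Lambda\Sigma_\Lambda^{-1}y$ and covariance between $\sigma^2\Id$ and $C\,\Id$.
\item[(iii)] Given $\mF_t$, the matrix $W$ is Gaussian with covariance $N^{-1}(\Gamma_\Lambda-\Gamma_\Lambda X\Sigma_\Lambda^{-1}X^\top\Gamma_\Lambda)$.
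\end{enumerate}
\end{lemma}
\begin{proof}
Given $(U_0,W,\vartheta)$, the density of $y$ is proportional to $\exp(-\sum_{s\le t}|y_s-Wx_s-\theta\vartheta|^2/2\sigma^2)$. Fixing $U_0$ and $y$ fixes the $x_s$. Integration in $(W,\vartheta)$ and Bayes' formula therefore give the same expressions as for deterministic $x_s$, which are (i) and (iii). For (ii), divide the density at time $t+1$ by the density at time $t$, and note that $x_{t+1}$ does not depend on $y_{t+1}$. The conditional covariance is a Schur complement, which lies between $\sigma^2\Id$ and $(\sigma^2+\theta^2+2\lambda_+)\Id$.
\end{proof}

We use three standard facts \cite{Ver}. The first is Gaussian concentration: if $\phi\ge0$ is an $L$-Lipschitz function of a standard Gaussian vector, then
\begin{equation}\label{eq:GC}
\Prob\big(|\phi-(\E\phi^2)^{1/2}|>L(1+u)\big)\le2e^{-u^2/2},\qquad u\ge0 .
\end{equation}
The second follows from Dudley's inequality. If a centered Gaussian process indexed by $\mL'$ has variances at most $C$ and is $C$-Lipschitz in $L^2$, then the supremum of its absolute value has $p$th moment at most $C_p$, for every $p$. The third follows from the usual net argument, since $u^\top Wv$ has variance at most $\lambda_+/N$ for unit vectors $u,v$ and $\Lambda\in\mL$:
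\begin{equation}\label{eq:norms}
\Prob(\|W\|>C+s)\le e^{-cNs^2}\quad(s\ge0),\qquad \E\|(B_1,\dots,B_t)\|^2\le C(N+t).
\end{equation}

\section{Characterization of what the limit law determines}\label{sec:limit}
By \cite{FM2}, for fixed $T$ the process-level empirical measure converges in probability to the law $\mu_e^\Lambda$ of the following process on $\Z$:
\begin{equation}\label{eq:limit}
U_t^j=\gamma U_{t-1}^j+\bar\theta+c_t+z_t^j,\qquad c_t=\bar J\,\E f(U^0_{t-1}).
\end{equation}
The $U_0^j$ are i.i.d.\ with law $\mu_I$, and $z$ is an independent centered stationary Gaussian process with
\begin{equation}\label{eq:cov}
\E z^0_rz^k_s=\mathbf 1_{k=0}\,\Xi_{rs}+\sum_l\Lambda(k,l)M^l_{rs},\qquad M^l_{rs}=\E f(U^0_{r-1})f(U^l_{s-1}),
\end{equation}
for $1\le r,s\le T$. Its spectral density is at least $\sigma^2\Id$. These equations have a unique solution, obtained by induction on time.

Put $\lambda=(\lambda_-+\lambda_+)/2$, and let $\Lambda_0=\lambda\mathbf 1_{\{(0,0)\}}$ be the covariance function of independent weights. Let
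\[
\mE_0=\Big\{h\in\mE:\ h(k,0)=0\ \text{ and }\ \sum_lh(k,l)=0\ \text{ for all }k\Big\}.
\]

\begin{proposition}\label{prop:blind}
Let $\Lambda$ and $\Lambda+h$ belong to $\mL$. Then $\mu_e^{\Lambda+h}=\mu_e^\Lambda$ if and only if the matrices $M^l$ associated with $\Lambda$ satisfy
\begin{equation}\label{eq:same}
\sum_lh(k,l)M^l=0\quad\text{for all }k .
\end{equation}
This holds for every $T$ if $h(k,-l)=-h(k,l)$ for all $k,l$. It also holds for every $T$ if $\Lambda=\Lambda_0$ and $h\in\mE_0$.
\end{proposition}
\begin{proof}
Under \eqref{eq:same}, the solution of \eqref{eq:limit}--\eqref{eq:cov} for $\Lambda$ also solves them for $\Lambda+h$. Conversely, the limit law determines the $M^l$ and the covariance of $z$, so equality of the laws implies \eqref{eq:same}.

For odd $h$ it suffices to show that $M^l_{rs}=M^{-l}_{rs}$ for $r,s\le t$, by induction on $t$. This is clear for $t=1$. If it holds for $t$, then $\Lambda(-k,l)=\Lambda(k,-l)$ shows that the covariance in \eqref{eq:cov} is even in $k$ for $r,s\le t$. The law of $(U_0,z_1,\dots,z_t)$ is thus invariant under $j\mapsto-j$. So is the law of $(U_0,\dots,U_t)$, which gives the claim for $t+1$.

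Finally, the neurons are i.i.d.\ under $\mu_e^{\Lambda_0}$. Hence $M^l$ is the same for all $l\ne0$, and \eqref{eq:same} holds for $h\in\mE_0$.
\end{proof}

\begin{remark}
Let $\Lambda^\pm(0,0)=1$ and $\Lambda^\pm(1,\pm1)=\Lambda^\pm(-1,\mp1)=1/4$, with all other values zero. Under $\Lambda^+$ neighboring parallel connections are correlated, and under $\Lambda^-$ crossing connections are. The two limit laws coincide at every horizon. In general $\mE$ has dimension $2d^2+2d+1$, the odd functions form a subspace of dimension $d^2$, and $\mE_0$ has dimension $2d^2-1$.
\end{remark}

One might hope that a statistic finer than the empirical measure would do better. At a fixed horizon, none gives a consistent test.

\begin{theorem}\label{theo:dich}
Fix $T$ and $\Lambda,\Lambda'\in\mL$. There are tests between $Q_\Lambda^{n,T}$ and $Q_{\Lambda'}^{n,T}$ whose two error probabilities vanish as $n\to\infty$ if and only if $\mu_e^\Lambda\ne\mu_e^{\Lambda'}$. If the limit laws are equal, then $\sup_nI(Q_\Lambda^{n,T},Q_{\Lambda'}^{n,T})<\infty$.
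\end{theorem}
\begin{proof}
If the limit laws differ, the convergence of the empirical measure provides the tests. Suppose they are equal. In this proof constants may depend on $T$, and $X$, $y$, $\Sigma_\Lambda$ refer to time $T$.

The blocks of $\Sigma_\Lambda$ are given by \eqref{eq:cov} with $M^l$ replaced by $\hat M^l=X^\top\mS^lX$. Let $\bar\Sigma$ be the filter whose blocks are given by \eqref{eq:cov} itself. Both filters have spectrum in $[\sigma^2,C]$. Taking Cholesky factors at each spatial frequency, write $\Sigma_\Lambda=LL^\top$ and $\bar\Sigma=\bar L\bar L^\top$, where $L$ and $\bar L$ are real filters with lower triangular blocks. By lemma \ref{lem:lik}, the vector $\varepsilon=L^{-1}y$ of normalized innovations is standard Gaussian and independent of $U_0$ under $Q_\Lambda^{n,T}$.

Define $\bar U$ on the ring by \eqref{eq:limit}, with $\bar U_0=U_0$ and $z=\bar L\varepsilon$. Let
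\[
\Delta_t=\max_{r,s\le t,\ |l|\le d}\big(|\hat M^l_{rs}-M^l_{rs}|+|\bar J\langle x_s\rangle-c_s|\big),
\]
and let $\bar\Delta$ be $\Delta_T$ computed from $\bar U$ in place of $U$. The process $\bar U$ is $d$-dependent, and its pairs at distance at most $d$ have the same laws as under $\mu_e^\Lambda$. Hence $\bar\Delta=O(N^{-1/2})$ in every $L^p$.

The Cholesky factor is a Lipschitz function on $T\times T$ matrices with spectrum in $[\sigma^2,C]$, and its first $t$ rows depend only on the leading $t\times t$ submatrix. Therefore $|U_s-\bar U_s|\le C\Delta_t(|\varepsilon|+\sqrt N)$ for $s\le t$. It follows that
\[
\Delta_1\le\bar\Delta,\qquad \Delta_{t+1}\le\bar\Delta+C\Delta_t\big(1+|\varepsilon|/\sqrt N\big),
\]
and H\"older's inequality gives $\E\Delta_T^4\le CN^{-2}$.

By \eqref{eq:same}, $\|\Sigma_{\Lambda'}-\Sigma_\Lambda\|\le C\Delta_T$. At each step the two conditional means in lemma \ref{lem:lik} thus differ by at most $C\Delta_T|y|$, and the two conditional covariances by at most $C\Delta_T$ in operator norm. The chain rule, the formula for the relative entropy of two Gaussian laws and the bound $|y|\le C|\varepsilon|$ give
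\[
I(Q_\Lambda^{n,T},Q_{\Lambda'}^{n,T})\le C\,\E\big[\Delta_T^2(N+|y|^2)\big]\le C .
\]
This rules out consistent tests, because $I(P,Q)\ge P(A)\log(1/Q(A))-\log2$ for every event $A$.
\end{proof}

\section{Convergence results}\label{sec:conv}
We now let the duration grow. The estimator fits the predictor $m_t$ of lemma \ref{lem:lik} at each time separately, and averages the results.

\begin{definition}
For $1\le t<T$, let $\hat\Lambda_t$ be a measurably chosen minimizer of $\Lambda'\mapsto|y_{t+1}-m_t(\Lambda')|$ over $\mL'$. Given $\kappa>0$, put $\tau=\lfloor\min(T/2,\kappa N)\rfloor$ and
\[
\hat\Lambda=\frac1\tau\sum_{t=\tau}^{2\tau-1}\hat\Lambda_t ,
\]
with $\hat\Lambda=\Lambda_0$ if $\tau=0$.
\end{definition}

\begin{theorem}\label{theo:upper}
There is $\kappa>0$, depending only on the known parameters, such that for all $p\ge2$, $n\ge d$ and $T\ge1$,
\[
\sup_{\Lambda\in\mL}\big(\E_\Lambda|\hat\Lambda-\Lambda|^p\big)^{1/p}\le\frac{C_p}{\min(T,N)} .
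\]
The constant $C_p$ depends only on $p$ and the known parameters.
\end{theorem}

To prepare the proof, fix the true $\Lambda\in\mL$ and a time $t$. Introduce the $t\times t$ matrix $R=(\Xi+X^\top X)^{-1/2}$, which satisfies $\|XR\|\le1$, $\|R\|\le1/\sigma$ and $\theta|R1_t|\le1$. For $\Lambda'\in\mL'$ and $h\in\mE$ put
\[
w=Ry,\qquad A_{\Lambda'}=R\Sigma_{\Lambda'}R,\qquad \dot A_h=RX^\top\Gamma_hXR,\qquad \beta_{\Lambda'}=\chi_{\Lambda'}RA_{\Lambda'}^{-1},
\]
so that $m_t(\Lambda')=\beta_{\Lambda'}w$. The filter $A_{\Lambda'}$ has range $d$, and its spectrum lies in $[a_-,a_+]$, where $a_-=\min(1,\lambda_-/2)$ and $a_+=\max(1,2\lambda_+)$. In the series $a_+A_{\Lambda'}^{-1}=\sum_{i\ge0}(\Id-A_{\Lambda'}/a_+)^i$, the $i$th term has range $id$ and norm at most $(1-a_-/a_+)^i$. Hence, for every trajectory,
\begin{equation}\label{eq:star}
\|A_{\Lambda'}\|_*+\|A_{\Lambda'}^{-1}\|_*+\|\beta_{\Lambda'}\|_*\le C,\qquad\|\dot A_h\|_*\le C|h| .
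\end{equation}
The derivative of $\beta$ at $\Lambda$ in the direction $h$ is the $1\times t$ filter
\begin{equation}\label{eq:Z}
Z_h=\big(N^{-1/2}x_{t+1}^\top\Gamma_hXR-\beta_\Lambda\dot A_h\big)A_\Lambda^{-1},\qquad \|Z_h\|_*\le C|h| .
\end{equation}
Both $A_{\Lambda'}$ and $\beta_{\Lambda'}A_{\Lambda'}$ are affine in $\Lambda'$. Therefore $(\beta_{\Lambda+h}-\beta_\Lambda)A_{\Lambda+h}=Z_hA_\Lambda$, which gives the exact identity
\begin{equation}\label{eq:exact}
m_t(\Lambda+h)-m_t(\Lambda)=Z_h\Phi(\Lambda+h)\,w,\qquad \Phi(\Lambda')=A_\Lambda A_{\Lambda'}^{-1}.
\end{equation}
We have $\Phi(\Lambda)=\Id$. By \eqref{eq:star}, the filter $\Phi$, its inverse and its first two derivatives are bounded in $\|\cdot\|_*$ on $\mL'$.

We shall show that $Z_h$ is large in every direction $h$, and that applying a filter to $w$ nearly preserves its size. The first property comes from the noise. For $s\ge1$, let $\mG_s$ be the $\sigma$-algebra generated by $U_0,J,\vartheta,B_1,\dots,B_{s-1}$, so that $x_1,\dots,x_s$ are $\mG_s$-measurable. Let $(e_j)$ be the canonical basis of $\R^N$.

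\begin{lemma}\label{lem:noise}
Let $K\ge1$, $s\ge1$ and $1\le r\le N$. Let $\Omega$ be a linear map from $\R^N$ to a Euclidean space, $v$ a vector of that space, and $\Pi$ an orthogonal projection in it whose kernel has dimension at most $K$. Suppose that all three are $\mG_s$-measurable. Then the probability that
\begin{equation}\label{eq:Omega}
\|\Omega\|^2\le K,\qquad \max_j|\Omega e_j|^2\le Kr/N,\qquad\sum_j|\Omega e_j|^2\ge r/K
\end{equation}
and yet $|\Pi\Omega x_{s+1}+v|<c\sqrt r$ is at most $Ce^{-cr}$. Here $c$ and $C$ also depend on $K$.
\end{lemma}
\begin{proof}
We have $x_{s+1}=f(u+B_s)$, where
\[
u=\gamma^sU_0+\sum_{i=0}^{s-1}\gamma^i(Jx_{s-i}+\bar\theta1_N+\theta\vartheta)+\sum_{i=1}^{s-1}\gamma^iB_{s-i}
\]
is $\mG_s$-measurable. The last sum has i.i.d.\ Gaussian coordinates of bounded variance. By \eqref{eq:norms}, $|u-\gamma^sU_0|^2\le CN$ with probability at least $1-Ce^{-cN}$. Apply Hoeffding's inequality to the number of large $|U_0^j|$. We obtain a constant $a$ such that, with probability at least $1-Ce^{-cN}$, all but $N/(2K^2)$ of the coordinates of $u$ lie in $[-a,a]$.

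Assume this event and \eqref{eq:Omega}. Given $\mG_s$, the coordinates of $x_{s+1}$ are independent, with variances at most $1$. When $|u^j|\le a$ the variance is at least a constant $\nu>0$, because $f$ is continuous and not constant. These indices contribute at least $r/(2K)$ to $\sum_j|\Omega e_j|^2$. The conditional covariance of $\Omega x_{s+1}$ thus has trace at least $\nu r/(2K)$ and norm at most $K$, so that
\[
\E\big[\,|\Pi\Omega x_{s+1}+v|^2\,\big|\,\mG_s\big]\ge\nu r/(2K)-K^2 .
\]
Since $|\Pi\Omega x_{s+1}+v|$ is a $C$-Lipschitz function of $B_s$, \eqref{eq:GC} proves the lemma for large $r$. For bounded $r$ it suffices to increase $C$.
\end{proof}

\begin{lemma}\label{lem:excite}
If $t/N$ is small enough, then with probability at least $1-Ce^{-ct}$,
\begin{equation}\label{eq:G1}
\|Z_h\|_\Fr\ge c\sqrt t\,|h|\quad\text{for all }h\in\mE .
\end{equation}
\end{lemma}
\begin{proof}
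We may assume that $t$ exceeds a large constant. In the first two steps $h$ is fixed, with $|h|=1$.

\emph{Step 1.} We show that with probability at least $1-Cte^{-cN}$,
\begin{equation}\label{eq:step1}
\|\Gamma_hXR\|_\Fr^2\ge cNt .
\end{equation}
Choose $k$ such that $\sum_lh(k,l)^2\ge1/(2d+1)$, and write $D=D^h_k$. Then $|D|^2\ge cN$ and $\|D\|\le C$. Let $X_s$ consist of the first $s$ columns of $X$, and put
\[
P_s=X_s(\sigma^2\Id+X_s^\top X_s)^{-1}X_s^\top=\Id-\sigma^2(\sigma^2\Id+X_sX_s^\top)^{-1}.
\]
This matrix lies between $0$ and $\Id$ and has rank at most $s$. The Sherman--Morrison formula gives
\[
\Tr D(P_{s+1}-P_s)D^\top\ge\frac{|D(\Id-P_s)x_{s+1}|^2}{(1+\sigma^2)N} .
\]
For $s<t$ we have $|D(\Id-P_s)|\ge|D|-C\sqrt t\ge c\sqrt N$. Lemma \ref{lem:noise} therefore applies with $\Omega=D(\Id-P_s)$, $r=N$, $\Pi=\Id$ and $v=0$. Summing over $s$ gives $\Tr DP_tD^\top\ge c(t-1)$, with the stated probability. The matrix $XR^2X^\top$ differs from $P_t$ by a matrix of rank at most one and norm at most one. Hence $|DXR|^2\ge ct$, which implies \eqref{eq:step1}.

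\emph{Step 2.} By \eqref{eq:Z}, $Z_hA_\Lambda=\Omega_hx_{t+1}+v_h$, where $v_h=-\theta^21_t^\top RA_\Lambda^{-1}\dot A_h$ and
\[
\Omega_hx=N^{-1/2}x^\top O_h,\qquad O_h=\Gamma_hXR-\Gamma_\Lambda XRA_\Lambda^{-1}\dot A_h .
\]
Both $\Omega_h$ and $v_h$ are $\mG_t$-measurable and linear in $h$. The map $\Omega_h$ takes its values in the space of $1\times t$ filters, with the norm $\|\cdot\|_\Fr$. We check that \eqref{eq:step1} implies \eqref{eq:Omega} for $\Omega_h$, with $r=t$ and a constant $K$.

By \eqref{eq:star}, $\|O_h\|_*\le C$, and so $\|\Omega_hx\|_\Fr\le\|x^\top O_h\|_*\le C|x|$. Every row of $XR$ has norm at most $\sigma^{-1}\sqrt{t/N}$. The blocks of $e_j^\top\Gamma_hXR$ and $e_j^\top\Gamma_\Lambda XR$ are combinations of $2d+1$ such rows with bounded coefficients, so $\|\Omega_he_j\|_\Fr\le C\sqrt{t/N}$. These two bounds hold for every trajectory.

For the third condition, note that $\sum_j\|\Omega_he_j\|_\Fr^2=\|O_h\|_\Fr^2/N$. Since $O_h=(\Id-\Gamma_\Lambda X\Sigma_\Lambda^{-1}X^\top)\Gamma_hXR$, the Woodbury identity gives
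\[
\Gamma_hXR=(\Id+\Gamma_\Lambda\Theta)O_h,\qquad\Theta=X\Xi^{-1}X^\top .
\]
The $N\times N$ matrix $\Theta$ is positive semidefinite, with trace at most $t/\sigma^2$. For $a>0$, its part with eigenvalues above $a$ has rank at most $t/(a\sigma^2)$, and thus rank at most $Nt/(a\sigma^2)$ as a filter. So $\Gamma_hXR$ is within Frobenius distance $(1+\lambda_+a)\|O_h\|_\Fr$ of a matrix of at most that rank. Its singular values are at most $C$, and the Eckart--Young theorem yields
\[
\|\Gamma_hXR\|_\Fr^2\le CNt/a+(1+\lambda_+a)^2\|O_h\|_\Fr^2 .
\]
With $a$ a large constant, \eqref{eq:step1} now gives $\|O_h\|_\Fr^2\ge cNt$, as required.

\emph{Step 3.} Write $x_{t+1}=\bar x+x^\circ$, where $\bar x=\E[x_{t+1}|\mG_t]$. Let $\Pi$ be the orthogonal projection whose kernel is $\{\Omega_h\bar x+v_h:h\in\mE\}$. This kernel has dimension at most $\dim\mE$, and
\[
a_+\|Z_h\|_\Fr\ge\|Z_hA_\Lambda\|_\Fr\ge\|\Pi\Omega_hx^\circ\|_\Fr\quad\text{for all }h\in\mE .
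\]
For each fixed unit $h$, the first two steps and lemma \ref{lem:noise}, with $v=-\Pi\Omega_h\bar x$, show that the right side is at least $c_1\sqrt t$ with probability at least $1-Ce^{-ct}$. Next, apply \eqref{eq:GC} to each element of a basis of $\mE$, using the two upper bounds of step 2. With probability at least $1-Ce^{-ct}$, we get $\|\Omega_hx^\circ\|_\Fr\le C_1\sqrt t\,|h|$ for all $h$. A union bound over a $c_1/(2C_1)$-net of the unit sphere of $\mE$ completes the proof.
\end{proof}

The next lemma holds simultaneously for all filters, so it applies to filters that depend on the trajectory.

\begin{lemma}\label{lem:iso}
If $t/N$ is small enough, then with probability at least $1-Ce^{-ct}$ every $1\times t$ filter $b$ satisfies
\begin{equation}\label{eq:iso}
c\|b\|_\Fr-C(t/N)^{1/4}\sqrt t\,\|b\|_*\ \le\ |bw|\ \le\ C\|b\|_\Fr+C\sqrt t\,\|b\|_* .
\end{equation}
\end{lemma}
\begin{proof}
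\emph{Step 1.} We write $W$ as a sum of finite moving averages. The function $\phi=(\tilde\Lambda-\lambda_-/2)^{1/2}$ is real and even, and each of its derivatives is bounded uniformly over $\mL$. So there is a partial Fourier sum $\phi_0$ of $\phi$, of bounded degree, such that
\[
\phi^2-\phi_0^2=\sum_{u\in V_q\times V_q}r_u\cos(u\cdot\psi),\qquad\sum_u|r_u|\le\lambda_-/2,
\]
where $\psi=(\omega,\varphi)$ and $q\le C$. Consequently
\[
\tilde\Lambda=\phi_0^2+\Big(\frac{\lambda_-}2-\sum_u|r_u|\Big)+\sum_u\frac{|r_u|}2\big|1+\mathrm{sgn}(r_u)e^{iu\cdot\psi}\big|^2=\sum_\alpha|\tilde a_\alpha|^2 ,
\]
for at most $C$ real arrays $a_\alpha$ supported in $V_q\times V_q$. The lemma concerns only the law of the trajectory. We may therefore realize the weights as
\[
W=N^{-1/2}\sum_{\alpha,k,l}a_\alpha(k,l)\,\mS^kG^\alpha\mS^{-l},
\]
where the $G^\alpha$ are independent $N\times N$ matrices with i.i.d.\ standard Gaussian entries.

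\emph{Step 2.} Orthonormalize the vectors $\mS^{-l}x_s$, for $|l|\le q$ and $s\le t$, in increasing order of $s$. When a vector lies in the span of those already constructed, add a unit vector orthogonal to them, chosen by a fixed measurable rule. This gives $(2q+1)t\le N$ orthonormal vectors $o_i$.

The vectors constructed at stage $s$ are functions of $U_0,\vartheta,B_1,\dots,B_{s-1}$ and of the $G^\alpha o_i$ from earlier stages. Given these variables, the restrictions of the $G^\alpha$ to the orthogonal complement of the earlier $o_i$ remain independent standard Gaussian matrices, by induction and rotation invariance. Hence $\vartheta$, the $B_s/\sigma$ for $s\le t$, and all the $G^\alpha o_i$ are independent standard Gaussian vectors.

Make them the columns of an $N\times r$ matrix, where $r\le Ct$, and let $g$ be the list of its rows. Expanding $\mS^{-l}x_s$ on the $o_i$ in \eqref{eq:y} gives $y=Hg$, where $H$ is a $t\times r$ filter of range $q$ that depends only on $X$. Moreover $HH^\top=\Sigma_\Lambda$. This is an identity between functions of $X$, and it holds because for deterministic $X$ both sides are the covariance of $y$.

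\emph{Step 3.} Let $\ell=\lfloor(N/t)^{1/4}\rfloor$ and $L=2(\ell+q)+1$. A deterministic $1\times r$ filter $F$ of range $\ell+q$ satisfies $\E|Fg|^2=\|F\|_\Fr^2$ and $\|F\|^2\le L\|F\|_\Fr^2/N$. By \eqref{eq:GC},
\[
\tfrac34\|F\|_\Fr\le|Fg|\le\tfrac54\|F\|_\Fr
\]
outside an event of probability $Ce^{-cN/L}$. These filters form a space of dimension $Lr$, whose unit sphere has a $\frac1{10}$-net with at most $21^{Lr}$ points. The ratio $L^2r/N\le C\sqrt{t/N}$ is small, and $N/L\ge ct$. Hence, with probability at least $1-Ce^{-ct}$, all such filters satisfy $\frac12\|F\|_\Fr\le|Fg|\le2\|F\|_\Fr$.

If $b$ has range $\ell$, take $F=bRH$. Then $Fg=bw$ and $\|F\|_\Fr^2=\Tr bA_\Lambda b^\top$, so
\begin{equation}\label{eq:short}
c\|b\|_\Fr\le|bw|\le C\|b\|_\Fr .
\end{equation}
In general write $b=b'+b''$, where $b'$ contains the blocks with $|k|\le\ell$. Each term of $b''$ is a shift of a filter of range $0$, to which \eqref{eq:short} applies. Thus
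\[
|b''w|+\|b''\|_\Fr\le C\sqrt N\sum_{|k|>\ell}|b_k|\le C\sqrt N(1+\ell)^{-3}\|b\|_*\le C(t/N)^{1/4}\sqrt t\,\|b\|_* .
\]
Together with \eqref{eq:short} for $b'$, this proves \eqref{eq:iso}.
\end{proof}

We can now show that a single fit has fluctuations of order $t^{-1/2}$ and a bias of order $t^{-1}$, however large $N$ is.

\begin{proposition}\label{prop:step}
If $t/N$ is small enough, then $\hat\Lambda_t-\Lambda=\xi_t+\rho_t$, where $\xi_t$ is $\mF_{t+1}$-measurable, $\E[\xi_t|\mF_t]=0$, and for every $p\ge2$,
\[
\E|\xi_t|^p\le C_p\,t^{-p/2},\qquad\E|\rho_t|^p\le C_p\,t^{-p}.
\]
\end{proposition}
\begin{proof}
The event on which \eqref{eq:G1} and \eqref{eq:iso} hold belongs to $\mF_t$. On its complement, which has probability at most $Ce^{-ct}$, put $\xi_t=0$; there $|\rho_t|\le C$. From now on we work on this event, and write $[h]=\|Z_h\|_\Fr$ and $z_h=Z_hw$.

By \eqref{eq:Z} and \eqref{eq:G1}, $\sqrt t\,\|Z_h\|_*\le C[h]$. So for $t/N$ small enough, \eqref{eq:iso} gives
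\begin{equation}\label{eq:G2}
|Z_hFw|\le C[h]\,\|F\|_*,\qquad|Z_h\Phi(\Lambda')w|\ge c[h],
\end{equation}
for all $h\in\mE$, all $t\times t$ filters $F$ and all $\Lambda'\in\mL'$. In particular $c[h]\le|z_h|\le C[h]$.

Given $\mF_t$, the vector $\varepsilon=y_{t+1}-m_t(\Lambda)$ is centered Gaussian with covariance at most $C\,\Id$. Define
\[
\zeta=\sup_{[h]\le1}|\langle\varepsilon,z_h\rangle|+\sup_{[h]\le1,\ |h'|\le1,\ \Lambda'\in\mL'}\big|\langle\varepsilon,Z_h\,\partial_{h'}\Phi(\Lambda')\,w\rangle\big| .
\]
Expand $h$ and $h'$ in bases of $\mE$ that are orthonormal for $[\cdot]$ and $|\cdot|$ respectively. This bounds $\zeta$ by a sum of at most $C$ suprema of Gaussian processes indexed by $\mL'$. By \eqref{eq:G2} and the bounds on $\Phi$, these processes have bounded variances and are Lipschitz in $L^2$. Hence $\E[\zeta^p|\mF_t]\le C_p$ for every $p$. Integrating along a segment also gives
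\begin{equation}\label{eq:seg}
|\langle\varepsilon,Z_h(\Phi(\Lambda')-\Id)w\rangle|\le\zeta\,[h]\,|\Lambda'-\Lambda| .
\end{equation}

Put $\delta=\hat\Lambda_t-\Lambda$ and $v=m_t(\hat\Lambda_t)-m_t(\Lambda)$. By \eqref{eq:exact}, $v=Z_\delta\Phi(\hat\Lambda_t)w$. Minimality gives $|v|^2\le2\langle\varepsilon,v\rangle\le C\zeta[\delta]$. By \eqref{eq:G2} and \eqref{eq:G1},
\begin{equation}\label{eq:first}
[\delta]+|v|\le C\zeta,\qquad|\delta|\le C\zeta/\sqrt t,\qquad|v-z_\delta|\le C[\delta]\,|\delta|\le C\zeta^2/\sqrt t .
\end{equation}
Define $\xi_t\in\mE$ by $\langle\varepsilon-z_{\xi_t},z_h\rangle=0$ for all $h\in\mE$. It is an $\mF_t$-measurable linear function of $\varepsilon$, so $\E[\xi_t|\mF_t]=0$. Taking $h=\xi_t$ gives $[\xi_t]\le C\zeta$, and thus $|\xi_t|\le C\zeta/\sqrt t$. It remains to prove that
\begin{equation}\label{eq:rem}
|\xi_t-\delta|\le C\zeta^2/t .
\end{equation}

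If $\hat\Lambda_t$ lies on the boundary of $\mL'$, then $|\delta|\ge c$, so $\zeta\ge c\sqrt t$. In that case \eqref{eq:rem} follows from $|\xi_t|+|\delta|\le C\zeta/\sqrt t$.

Otherwise the derivative of $|y_{t+1}-m_t(\cdot)|^2$ vanishes at $\hat\Lambda_t$. By \eqref{eq:exact}, this means that for all $h\in\mE$,
\[
\langle\varepsilon-v,z_h+\eta_h\rangle=0,\qquad\eta_h=Z_h\big(\Phi(\hat\Lambda_t)-\Id\big)w+Z_\delta\,\partial_h\Phi(\hat\Lambda_t)\,w .
\]
By \eqref{eq:G1} and \eqref{eq:first}, $[h]\,|\delta|+[\delta]\,|h|\le C\zeta[h]/\sqrt t$. Hence \eqref{eq:G2} gives $|\eta_h|\le C\zeta[h]/\sqrt t$, while \eqref{eq:seg} and the definition of $\zeta$ give $|\langle\varepsilon,\eta_h\rangle|\le C\zeta^2[h]/\sqrt t$. Therefore
\[
\langle z_{\xi_t}-z_\delta,z_h\rangle=\langle v-z_\delta,z_h\rangle-\langle\varepsilon-v,\eta_h\rangle\le C\zeta^2[h]/\sqrt t .
\]
The choice $h=\xi_t-\delta$ yields $[\xi_t-\delta]\le C\zeta^2/\sqrt t$, and \eqref{eq:G1} gives \eqref{eq:rem}.
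\end{proof}

\begin{proof}[Proof of theorem \ref{theo:upper}]
Choose $\kappa$ so that proposition \ref{prop:step} applies whenever $t\le2\kappa N$. If $\tau=0$, then $\min(T,N)\le C$ and the bound is trivial. Otherwise $\tau\ge c\min(T,N)$. The $\xi_t$ are martingale differences, so the inequalities of Burkholder and Minkowski give
\[
\|\hat\Lambda-\Lambda\|_{L^p}\le\frac{C_p}\tau\Big(\sum_{t=\tau}^{2\tau-1}\|\xi_t\|_{L^p}^2\Big)^{1/2}+\frac1\tau\sum_{t=\tau}^{2\tau-1}\|\rho_t\|_{L^p}\le\frac{C_p}\tau .\qedhere
\]
\end{proof}

The averaged bound has a quenched consequence.

\begin{corollary}\label{cor:quenched}
Let $\Lambda\in\mL$ and $\alpha,\eta>0$. Let the networks of all sizes be defined on one probability space, and observed for durations $T_n\ge n^\alpha$. For almost every sequence of weight matrices, almost surely with respect to the other variables,
\[
|\hat\Lambda-\Lambda|\le\min(T_n,N)^{-1+\eta}\quad\text{for all large }n .
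\]
\end{corollary}
\begin{proof}
By Markov's inequality, the bound fails with probability at most $C_p\min(T_n,N)^{-p\eta}$. This is summable for large $p$. The Borel--Cantelli lemma and Fubini's theorem conclude.
\end{proof}

\section{Optimality of the rate}\label{sec:lower}
The lower bound requires a version of theorem \ref{theo:dich} with the correct dependence on $T$. At $\Lambda_0$ we obtain it from the exchangeability of the neurons, which holds at all times.

\begin{lemma}\label{lem:perm}
Let $D$ be an $N\times N$ matrix whose diagonal entries, row sums and column sums vanish. Let $u,v\in\R^N$, and let $\pi$ be a uniform random permutation. Then
\[
\E\Big(\sum_{i,j}D_{ij}u^{\pi(i)}v^{\pi(j)}\Big)^2\le C|D|^2|u|^2|v|^2/N^2 .
\]
\end{lemma}
\begin{proof}
Expand the square as a sum over $(i,j,i',j')$ with $i\ne j$ and $i'\ne j'$. Group the terms according to which indices coincide. No three indices coincide, so the Cauchy--Schwarz inequality bounds the moment $\E[u^{\pi(i)}v^{\pi(j)}u^{\pi(i')}v^{\pi(j')}]$, which is constant on each group, by $C|u|^2|v|^2/N^2$ in absolute value.

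By inclusion and exclusion, the sum of $D_{ij}D_{i'j'}$ over a group is a bounded combination of sums in which only equalities are imposed. Such a sum vanishes if it imposes $i=j$ or $i'=j'$, or if one of the four indices is tied to no other. The remaining sums are $|D|^2$ and $\Tr D^2$, and $|\Tr D^2|\le|D|^2$.
\end{proof}

\begin{theorem}\label{theo:lower}
Let $n\ge d$ and $T\ge1$. If $h\in\mE_0$ and $\sup|\tilde h|\le\lambda/2$, then
\begin{equation}\label{eq:KL}
I\big(Q^{n,T}_{\Lambda_0},Q^{n,T}_{\Lambda_0+h}\big)\le C\min(T,N)^2\,|h|^2 .
\end{equation}
Consequently, every estimator $\check\Lambda$ based on $U_0,\dots,U_T$ satisfies
\[
\sup_{\Lambda\in\mL}\big(\E_\Lambda|\check\Lambda-\Lambda|^2\big)^{1/2}\ge\frac c{\min(T,N)} .
\]
\end{theorem}
\begin{proof}
The left side of \eqref{eq:KL} is at most the relative entropy of the two laws of $J$. In the Fourier basis this is a sum of $N^2$ terms, each at most $C\sup|\tilde h|^2\le C|h|^2$. This proves \eqref{eq:KL} for $T\ge N$.

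Let $T<N$, take $t=T$, and work under $\Lambda_0$. The filter $\Sigma_{\Lambda_0}=\Xi+\lambda X^\top X$ is an ordinary $T\times T$ matrix. Put
\[
R_0=\Sigma_{\Lambda_0}^{-1/2},\qquad w_0=R_0y,\qquad F=R_0X^\top\Gamma_hXR_0 .
\]
Then $\|XR_0\|\le\lambda^{-1/2}$ and $\|F\|\le1/2$. Let $I_\pm$ be the left side of \eqref{eq:KL} for $\pm h$. Lemma \ref{lem:lik}(i) gives
\[
I_+\le I_++I_-=\E\Big[\tfrac12\log\det(\Id-F^2)+w_0^\top F^2(\Id-F^2)^{-1}w_0\Big]\le\tfrac43\,\E|Fw_0|^2 .
\]
Since $F$ has range $d$,
\[
|Fw_0|^2\le C\,\|YR_0\|^2\sum_{|k|\le d}|F_k|^2 .
\]
Each of the $T^2$ entries of $F_k$ has the form $u^\top D^h_kv$, where $u$ and $v$ are columns of $XR_0$. Since $h\in\mE_0$, the matrix $D^h_k$ satisfies the hypotheses of lemma \ref{lem:perm}, and $|D^h_k|^2\le N|h|^2$.

Relabel the neurons by an independent uniform permutation. This preserves $Q^{n,T}_{\Lambda_0}$, leaves $R_0$ and $\|YR_0\|$ unchanged, and permutes the coordinates of $u$ and $v$. Averaging over the permutation first, we get
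\[
\E|Fw_0|^2\le C\,\frac{T^2|h|^2}N\,\E\|YR_0\|^2 .
\]
By \eqref{eq:y},
\[
\|YR_0\|\le\sqrt{N/\lambda}\,\|W\|+|\vartheta|+\sigma^{-1}\|(B_1,\dots,B_T)\| .
\]
So $\E\|YR_0\|^2\le CN$ by \eqref{eq:norms}, which proves \eqref{eq:KL}.

Since $d\ge1$, the space $\mE_0$ is not zero. Choose $h\in\mE_0$ with $|h|=c/\min(T,N)$, where $c$ is so small that $\Lambda_0+h\in\mL$, that \eqref{eq:KL} applies, and that its right side is at most $1/2$. By Pinsker's inequality the two laws are at total variation distance at most $1/2$. Under one of them, the error of $\check\Lambda$ is therefore at least $|h|/2$ with probability at least $1/4$.
\end{proof}

Together, theorems \ref{theo:upper} and \ref{theo:lower} show that as $n\to\infty$, the function $\Lambda$ can be estimated with vanishing mean square error, uniformly over $\mL$, if and only if $T\to\infty$. The weights themselves require much longer recordings.

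\begin{proposition}
Let $\Lambda\in\mL$. Every estimator $\check J$ based on $U_0,\dots,U_T$, even one that uses $\Lambda$, satisfies
\[
\E|\check J-J|^2\ge\Big(1-\frac{\lambda_+T}{\lambda_-N}\Big)\,\E|J-\E J|^2 .
\]
\end{proposition}
\begin{proof}
The left side is at least the expected trace of the conditional covariance in lemma \ref{lem:lik}(iii), at $t=T$. The term subtracted there has rank at most $NT$ and lies between $0$ and $\Gamma_\Lambda/N$, so its trace is at most $\lambda_+T$. Finally, $\E|J-\E J|^2=N\Lambda(0,0)\ge\lambda_-N$.
\end{proof}

\begin{remark}
When $1\ll T\ll N$, the correlations are recovered accurately although no estimator explains more than a vanishing fraction of the variance of the weights. When $T$ is of order $N$, the rate $1/N$ could not be improved even by measuring every synapse, as the first paragraph of the proof of theorem \ref{theo:lower} shows.
\end{remark}

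\begin{remark}
The lower bound concerns the worst case over $\mL$, and particular functionals of $\Lambda$ may be estimated faster. The upper bound uses the finite range of $\Lambda$, the lower bound on $\tilde\Lambda$ and the observation of every neuron. We do not know the optimal rate without these hypotheses.
\end{remark}

\end{document}
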